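# Lower Bounds on the Performance of Analog to Digital Converters: Any Number of Poles on the Unit Circle, and Tightness Below Full Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower bounds on the worst-case average intensity of the filtered error of an Analog to Digital Converter (ADC). Osqui, Megretski and Roozbehani obtained such bounds from a Bellman inequality. For shaping filters with one pole on the unit circle, they proved that a finite value function vanishes outside a bounded part of an invariant cylinder. We treat minimal filters with $d\ge1$ poles on the circle, counted with multiplicity, and none outside it. The output alphabet is any finite set, and the penalty is continuous, non-negative and tends to infinity.

Let $\gamma_*$ be the limit of the optimal performance as the input amplitude increases to full scale. At every target level below $\gamma_*$, the value function is bounded on the cylinder and equals the $(d-1)$st value iterate there, outside a ball of explicit radius. The index $d-1$ cannot be lowered in general. No level above $\gamma_*$ can be certified, and a single ADC achieves $\gamma_*$ on all inputs whose peak is below full scale. For power penalties, a finite grid computation certifies every level below $\gamma_*$.

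When full-scale inputs are admitted, we give sufficient conditions for tightness and an example where it fails. We also show that the optimal performance in the example of Osqui et al., previously placed between $0.925$ and $1.1875$, is exactly $1$.

## I. INTRODUCTION AND MOTIVATION

An Analog to Digital Converter (ADC) replaces a real-valued signal, causally, by a signal with values in a finite set. Usually only the error in a certain frequency band matters, and the converter is designed to move its error out of that band. To judge a design, one needs to know how small the in-band error of any converter can be. That is the subject of this paper.

The standard noise shaping converter is the Delta-Sigma Modulator (DSM). In signal processing, DSMs are usually designed by optimizing a linear filter [5], [6], and the stability of the resulting nonlinear loop is studied separately; see [7] for recent work. In control, Bellman inequalities are used to bound the performance of all causal policies at once [8].

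Osqui, Megretski and Roozbehani [2] measure an ADC by the worst-case average of a penalty $\phi$ applied to the error after a shaping filter. They solve the first-order case and compute upper bounds for other filters. Osqui and Megretski [3] prove that greedy quantization is optimal when the zeros of the filter lie strictly inside the unit circle and the quantizer is uniform, sufficiently fine and sufficiently wide. See also the thesis [4].

Outside these cases, the closest result known to us is [1]. There, a finite solution of a Bellman inequality certifies a lower bound $\gamma$. The search is confined to a bounded region by [1, Theorem 2]: if the filter has *exactly one* pole on the unit circle and the value function is *assumed finite*, then, under a growth condition on the penalty, this function vanishes outside *some* bounded part of an invariant cylinder. The region is located by trial and error. Higher-order integrators and band-pass resonators are excluded, and the bounds are not shown to approach the optimum.

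We address each of these points. Suppose that the filter is minimal, with $d\ge1$ poles on the unit circle and none outside, and that $\phi\ge0$ is continuous and tends to infinity.

1. Far out in the cylinder, a finite value function equals the $(d-1)$st value iterate. A general form of this statement contains [1, Theorem 2] (Theorem 1).
2. The threshold for finiteness is the optimal performance $\gamma_*$ on inputs whose peak is below full scale, and one ADC attains it. Below the threshold, we give explicit bounds on the value function and on the radius of the region (Theorem 2, the main result).
3. For $\phi(q)=|q|^p$ with $p\ge1$, the threshold is also the optimum for the closed input range of [1] in two cases: $d=1$ with a uniform quantizer whose range exceeds that of the input, and any $d$ for all but countably many scalings of the alphabet (Theorem 3). Section V-B shows that some restriction is necessary.
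4. For the same penalties and a fixed filter and alphabet, a computation on a grid of spacing $\Delta$ takes time polynomial in $1/\Delta$. It either certifies $\gamma$ or produces an ADC with performance at most $\gamma+O(\Delta)$ at input amplitude $1-O(\Delta)$ (Theorem 4).

Several ideas come from earlier work. The value function is a game version of the available storage of Willems [9]. In one-player problems, storage is bounded by steering back to the start of a profitable trajectory and repeating it [10]. A converter cannot do this, since its alphabet is finite and it does not choose the input. We instead steer the *difference* between the filter and a simulated copy, using the unused part of the input range. The steering lemma is a quantitative form of null controllability with bounded inputs [12]. Value iteration with a cutoff is standard for energy games on finite graphs [11].

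Section II formulates the problem and Section III describes the method. Section IV states the theorems, Section V gives two examples, and Section VI concludes. The theorems are proved in the Appendix.

### Notation and Terminology

- $\ell_+(P)$ denotes the sequences $\mathbb Z_+\to P$. Time is written as a subscript.
- $\|\cdot\|$ is the $\infty$-norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

## II. PROBLEM FORMULATION

We use the model of [1], [2], with the input amplitude as an additional parameter.

### A. Analog to Digital Converters

Let $U\subset\mathbb R$ be finite and nonempty. An ADC is a map $\Psi:\ell_+([-1,1])\to\ell_+(U)$, $r\mapsto u$, such that $u_n$ depends only on $r_0,\dots,r_n$.

### B. Asymptotic Weighted Average Intensity

The error drives the shaping filter $G(z)=C(zI-A)^{-1}B$:
$$x_{n+1}=Ax_n+B(r_n-u_n),\qquad q_n=Cx_n,\qquad x_n\in\mathbb R^m.\tag{1}$$
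With $x_0=0$ and $u=\Psi(r)$, its intensity is
$$\eta(\Psi,r)=\limsup_{n\to\infty}\frac1n\sum_{i<n}\phi(q_i).$$

Let $E$ be the real invariant subspace of $A$ associated with the eigenvalues of modulus at least one, and let $d=\dim E$. Each result specifies which of the following it assumes.

- **(A1)** $(A,B)$ is controllable and $d\ge1$.
- **(A2)** $(C,A)$ is detectable, $\phi:\mathbb R\to\mathbb R_+$ is continuous, and $\phi(q)\to\infty$ as $|q|\to\infty$.
- **(A3)** No eigenvalue of $A$ lies outside the closed unit disk.

Under (A3), $\kappa$ denotes the size of the largest Jordan block with eigenvalue on the unit circle.

### C. ADC Performance Measure

For $0<\mu\le1$, the performance at amplitude $\mu$ is
$$\mathcal J_\mu(\Psi)=\sup_{r\in\ell_+([-\mu,\mu])}\eta(\Psi,r).$$

### D. ADC Optimization

Allowing the value $+\infty$, define
$$\gamma_\mu=\inf_\Psi\mathcal J_\mu(\Psi),\qquad \gamma_*=\sup_{\mu<1}\gamma_\mu .$$
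The quantity studied in [1] is $\gamma_1$. Since $\gamma_\mu$ is nondecreasing in $\mu$, we have $\gamma_*\le\gamma_1$.

## III. OUR APPROACH

### A. The Bellman Inequality

An *invariant cylinder* is a set $\mathcal I\subset\mathbb R^m$ such that $0\in\mathcal I$, $\mathcal I+E=\mathcal I$, the distance to $E$ is bounded on $\mathcal I$, and
$$Ax+B(r-u)\in\mathcal I\qquad\text{for all }x\in\mathcal I,\ |r|\le1,\ u\in U.$$
The map induced by $A$ on $\mathbb R^m/E$ is a contraction in some norm. The preimage of any sufficiently large ball of that norm is therefore an invariant cylinder. We fix one such set $\mathcal I$, of this form or not. The invariant cylinders of [1] are examples with $d=1$.

Given $\sigma:\mathcal I\to\mathbb R$, define $V_0=0$ and
$$V_{k+1}(x)=\max\Big\{0,\ \sigma(x)+\inf_{|r|\le1}\max_{u\in U}V_k\big(Ax+B(r-u)\big)\Big\}.\tag{2}$$
These iterates are nondecreasing in $k$. Their limit $V:\mathcal I\to[0,\infty]$ is the *value function*. For continuous $\sigma$, [1, Theorem 1] states that $V$ is finite on $\mathcal I$ if and only if the Bellman inequality
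$$F(x)\ge\sigma(x)+\min_{|r|\le1}\max_{u\in U}F\big(Ax+B(r-u)\big)\tag{3}$$
has a solution $F:\mathcal I\to\mathbb R_+$. The choice
$$\sigma_\gamma(x)=\gamma-\phi(Cx),\qquad\gamma>0,$$
makes such a solution a certificate for the lower bound $\gamma$.

### B. Numerical Solutions to the Bellman Inequality

We first specify the region of computation. Let
$$\psi(t)=\max\{|q|:\phi(q)\le t\},\qquad \Phi(t)=\max_{|q|\le t}\phi(q),$$
with $\psi(t)=0$ if the set is empty. Lemma 2 provides constants $c_0,c_1,c_2$ that depend only on $(A,B,C)$, $\mathcal I$ and an upper bound on $\max_{u\in U}|u|$. For $0<\varepsilon<1$, put
$$\rho_\gamma(t)=c_0\big(1+\psi(d\gamma+t)\big),\qquad N=\lceil c_1\rho_\gamma(1)/\varepsilon\rceil,$$
$$M(\gamma,\varepsilon)=1+N\big(\gamma+\Phi(c_2N^\kappa)\big),\qquad R(\gamma,\varepsilon)=\rho_\gamma\big(M(\gamma,\varepsilon)\big).\tag{4}$$
For $\phi(q)=|q|^p$ and bounded $\gamma$, we have $M=O(\varepsilon^{-1-\kappa p})$ and $R=O(\varepsilon^{-\kappa-1/p})$.

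For computation we use companion coordinates, in which
$$Ax+Bw=(ax+w,\ x^{(1)},\dots,x^{(m-1)})$$
for a row vector $a$. Given $0<\Delta<1$, let
$$\Gamma=(\Delta\mathbb Z-U)^m\cap\mathcal I,\qquad \Omega_\Delta(x)=\{r\in[-1,1]:ax+r\in\Delta\mathbb Z\}.$$
The sets $\Omega_\Delta(x)$ are nonempty. Whatever the outputs are, inputs from these sets bring any state of $\mathcal I$ into $\Gamma$ in $m$ steps and keep it there. Thus the state never has to be rounded. The lower bound in [3] also uses an input that steers onto a lattice.

Let $W_k$ be the iterates (2) on $\Gamma$, with $r$ restricted to $\Omega_\Delta(x)$ and with $\sigma=\Delta\lceil\sigma_\gamma/\Delta\rceil$.

### C. Searching for Numerical Solutions

Set $M=M(\gamma+\Delta,\Delta)$ and $R=R(\gamma+\Delta,\Delta)$. Starting from $k=d-1$, repeat the following steps.

1. Compute $W_{k+1}$ at the points of $\Gamma$ with $\|x\|\le R$. At successors outside this ball, use $W_{d-1}$ in place of $W_k$, evaluating it directly from its recursion.
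2. If a computed value exceeds $M$, *reject* $\gamma$.
3. Otherwise, if no value has changed, *accept* $\gamma$. If some value has changed, increase $k$.

## IV. THEORETICAL STATEMENTS

The first theorem describes a finite value function far from the origin. It allows poles outside the unit circle.

**Theorem 1.** *Assume (A1), and let $V$ be finite on $\mathcal I$.*

*(a) Let $\sigma\le\bar\sigma$ on $\mathcal I$, where $\bar\sigma\ge0$. Suppose there are $k\ge1$, $\epsilon_0>0$ and $R_0\ge0$ such that $\sum_{n<k}\sigma(x_n)\le-\epsilon_0$ along every trajectory of (1) in $\mathcal I$ with $\|x_0\|>R_0$. Then $V$ is bounded on $\mathcal I$, and $V=V_L$ outside a bounded subset of $\mathcal I$, where*
$$L=k\max\{1,\lceil(k-1)\bar\sigma/\epsilon_0\rceil\}-1 .$$

*(b) If (A2) holds and $\sigma=\sigma_\gamma$, then $V$ is bounded on $\mathcal I$, and $V=V_{d-1}$ outside a bounded subset of $\mathcal I$.*

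**Remark 1.** In [1, Theorem 2], $d=1$, $\sigma$ is bounded on bounded sets, and $\{x\in\mathcal I:\sigma(x)>-\epsilon_0\}$ is bounded. Part (a) then applies with $k=1$ and gives the conclusion of that theorem, $V=V_0=0$ outside a bounded set.

**Remark 2.** For $d\ge2$ and $\gamma>\phi(0)$, bounded support is impossible, because $V\ge\gamma-\phi(0)$ on the nonzero subspace $E\cap\ker C$.

Moreover, the index $d-1$ cannot be lowered. Take a minimal realization of $(z-1)^{-d}$ and $\phi(q)=|q|$. On the line where $Cx=\dots=CA^{d-2}x=0$, the outputs $q_0,\dots,q_{d-2}$ vanish for all inputs. Hence $V\ge(d-1)\gamma>V_{d-2}$ on this line. To see that $V$ is finite for small $\gamma$, apply a constant input $r\notin U$. The $d$th difference of $q$ equals $r-u_n$, so any $d+1$ consecutive outputs include one of modulus at least $2^{-d}\operatorname{dist}(r,U)$. Thus $V\le d\gamma$ whenever $(d+1)\gamma\le2^{-d}\operatorname{dist}(r,U)$.

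The main theorem does not assume that $V$ is finite.

**Theorem 2.** *Assume (A1)–(A3), and let $\sigma=\sigma_\gamma$ with $\gamma>0$.*

*(a) If $0<\mu<1$ and $\gamma\le\gamma_\mu$, then $V\le M(\gamma,1-\mu)$ on $\mathcal I$, and*
$$V(x)=V_{d-1}(x)\qquad\text{for all }x\in\mathcal I\text{ with }\|x\|>R(\gamma,1-\mu).$$

*(b) If $\gamma<\gamma_*$, then $V$ is finite on $\mathcal I$. If $\gamma>\gamma_*$, then $V$ is infinite at some point of $\mathcal I$.*

*(c) There is an ADC $\Psi_*$ with $\eta(\Psi_*,r)\le\gamma_*$ whenever $\sup_n|r_n|<1$. Consequently,*
$$\gamma_*=\min_\Psi\ \sup\{\eta(\Psi,r):\ \sup\nolimits_n|r_n|<1\}.$$

We next admit full-scale inputs.

**Theorem 3.** *Assume (A1)–(A3), and let $\phi(q)=|q|^p$ with $p\ge1$.*

*(a) Let $d=1$, and let $U$ be an arithmetic progression with $\min U<-1$ and $\max U>1$. Then $\gamma_*=\gamma_1<\infty$. For $\gamma>0$, the value function of $\sigma_\gamma$ is finite on $\mathcal I$ if and only if $\gamma\le\gamma_1$. All these finite value functions vanish outside one bounded subset of $\mathcal I$.*

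*(b) For any $d$ and $U$, the equality $\gamma_*=\gamma_1$ holds for the alphabet $tU$ for all but countably many $t>0$.*

In the last theorem, an *operation* is an arithmetic operation, a comparison, a rounding, an evaluation of $\phi$, or a test of membership in $\mathcal I$.

**Theorem 4.** *Assume (A1)–(A3), let $\phi(q)=|q|^p$ with $p\ge1$, and suppose that $\mu=1-(3+\|a\|_1)\Delta/2$ is positive. For fixed $(A,B,C)$, $U$, $p$, $\mathcal I$ and bounded $\gamma>0$, the algorithm of Section III-C stops after a number of operations polynomial in $1/\Delta$. If it accepts, then $\gamma\le\gamma_*\le\gamma_1$. If it rejects, its iterates define an ADC $\Psi$ with*
$$\mathcal J_\mu(\Psi)^{1/p}\le(\gamma+\Delta)^{1/p}+\|C\|_1\Delta/2.\tag{5}$$

**Remark 3.** By (5), each $\gamma<\gamma_*$ is accepted for all sufficiently small $\Delta$. If $\gamma_*<\infty$ and $\gamma_*-\gamma_\mu=O(1-\mu)$, then all positive levels up to $\gamma_*-O(\Delta)$ are accepted.

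## V. EXAMPLES

### A. The Example of Osqui, Megretski and Roozbehani

Let
$$G(z)=\frac{z+1}{z(z-1)},\qquad U=\{-\tfrac32,0,\tfrac32\},\qquad\phi(q)=|q|.$$
The bounds in [1], [2] are $0.925\le\gamma_1\le1.1875$. By Theorem 3(a), inequality (3) can certify $\gamma_1$ itself. We show directly that $\gamma_1=1$.

Write $s_{n+1}=s_n+r_n-u_n$ with $s_0=0$, so that $q_{n+1}=s_n+s_{n+1}$. Let $s'$ denote the successor of $s$, and let $h(s)=\max\{0,|s|-\frac12\}$.

*Upper bound.* For $0\le s\le1$, put $t=\frac12\max\{0,\frac12-s\}$ and choose $u$ so that $s'\in[t-1,t+\frac12]$. This is possible because $s+r\in[-1,2]\subset[t-\frac52,t+2]$. Use the mirrored rule for $s<0$. Then $|s|\le1$ at all times.

The function $s'\mapsto|s+s'|+h(s')$ is convex. Its values at the two endpoints are $1$ and $1$ if $0\le s\le\frac12$, and $\frac32-s$ and $s+\frac12$ if $\frac12\le s\le1$. Hence
$$|s+s'|+h(s')\le1+h(s).$$
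Summing over time gives $\gamma_1\le1$.

*Lower bound.* Apply $r=\frac12$ at $s=0$, $r=0$ at $|s|=\frac12$, and $r=\operatorname{sign}s$ at $|s|\ge1$. From time $1$ on, $s$ is a nonzero multiple of $\frac12$. If $s=\frac12$, then $s'\in\{\frac12,-1,2\}$. If $s\ge1$, then $s'\ge\frac12$. With $g=\min\{h,\frac12\}$, both cases and their mirror images give
$$|s+s'|+g(s')\ge1+g(s).$$
Summing gives $\gamma_1\ge1$.

### B. A Gap at Full Scale, and Growth of the Region

Let $G(z)=1/(z-1)$, $\phi(q)=q^2$ and $U=\{\pm10\pm b\}$, where $0<b\le1$. Write $u_n=10s_n+t_n$ with $s_n=\pm1$ and $t_n=\pm b$.

Under the input $r_0=0$, $r_{n+1}=t_n$, the sum $x_n+r_n$ starts at $0$ and moves by $\pm10$ at each step. Thus $|x_n|\ge10-b$ for odd $n$, and $|x_n|\ge b$ for even $n>0$. Therefore
$$\gamma_b\ge\tfrac12\big((10-b)^2+b^2\big)\ge41.$$

Now consider a state $x=5s+\xi$ with $s=\pm1$. Choose $u=10s+b$ if $\xi+r\ge0$, and $u=10s-b$ otherwise. The next state is $-5s+\xi'$, where
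$$|\xi'|\le\max\{b,\ |\xi|+1-b\}.$$

*The case $b=1$.* From $x=5$, this rule keeps $|x|\le6$. Hence $V(5)=\infty$ for $\gamma>36$, and Theorem 2(b) gives
$$\gamma_*\le36<41\le\gamma_1 .$$
So Theorem 3 cannot hold for all alphabets. In particular, an input law that enforces a level from $x_0=0$ need not come with an everywhere finite solution of (3), contrary to the equivalence asserted in [1, Section III-A]. Here the two players can hold the state in disjoint sets, a known obstruction to ergodicity in games [13].

*The case $b<1$.* Take $\gamma=40$ and $\mu=b$, so that Theorem 2(a) applies. Let $n_*=\lfloor1/(5(1-\mu))\rfloor$ and $0\le k\le n_*$. From $x=5+10k$, use $s=1$ for $k$ steps and then alternate, choosing $\pm b$ as above. Up to time $n_*$ we have $|\xi|\le1.2$, and each alternating step has $\sigma_\gamma>1$. Hence
$$V(5+10k)\ge n_*-k-k(10k+7)^2 .$$
Thus $V\ne V_0$ at distances of order $(1-\mu)^{-1/3}$. Any radius which, like (4), depends on $U$ only through a bound on its elements must grow at least like a power of $1/(1-\mu)$.

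## VI. CONCLUSION

Under (A1)–(A3), the search for lower bounds reduces to an explicit bounded region for any number of poles on the unit circle. The resulting bounds are tight for inputs whose peak is below full scale. For power penalties, they can be approached by a finite computation, and they are tight at full scale under the conditions of Theorem 3. We have not determined the best exponent in the radius, whether $V$ is always finite at $\gamma=\gamma_*$, or whether $\gamma_*=\gamma_1$ for every uniform quantizer when $d\ge2$.

## VII. APPENDIX

To treat $V_k$ and $W_k$ together, define a *game* as a nonempty set $X\subset\mathcal I$, a function $\sigma:X\to\mathbb R$, and nonempty input sets $\Omega(x)\subset[-1,1]$ under which $X$ is invariant for all outputs. Its iterates are given by (2) with $r\in\Omega(x)$. The *full game* has $X=\mathcal I$ and $\Omega(x)=[-1,1]$.

A *plan of length at most $\tau$* from $x_0$ is a causal rule which, at each time $n$, either stops, or reads $r_n\in\Omega(x_n)$ and returns $u_n\in U$. Its stopping time $T$ may depend on the input and satisfies $T\le\tau$. Write $S_n=\sum_{i<n}\sigma(x_i)$.

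The *greedy $\tau$-plan* stops at the first $n$ with $V_{\tau-n}(x_n)=0$. Until then it chooses $u_n$ to maximize $V_{\tau-n-1}(x_{n+1})$.

**Lemma 1.** *(a) If a plan of length at most $L$ from $x_0$ guarantees $S_T\ge s$ on every input, then $V_L(x_0)\ge s$.*

*(b) On every input, the greedy $\tau$-plan satisfies*
$$V_\tau(x_0)\le S_n+V_{\tau-n}(x_n)\le S_T,\qquad 0\le n\le T.\tag{6}$$

*Proof.* (a) Use induction on $L$. If the plan stops at once, then $s\le0$. Otherwise, for every $r_0$, its continuation guarantees $s-\sigma(x_0)$ from $x_1$. Hence $V_{L-1}(x_1)\ge s-\sigma(x_0)$, and (2) gives the claim.

(b) For $n<T$ we have $V_{\tau-n}(x_n)>0$. By (2), $V_{\tau-n}(x_n)\le\sigma(x_n)+V_{\tau-n-1}(x_{n+1})$. The middle term of (6) is therefore nondecreasing in $n$, and it equals $S_T$ at $n=T$. ∎

**Lemma 2.** *Assume (A1) and (A2), and for (b) and (c) also (A3). There are constants $c_0\ge1$, $c_1\ge m$ and $c_2>0$ with the following properties.*

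*(a) Every trajectory in $\mathcal I$ satisfies $\max_{n\le d}\|x_n\|\le c_0(1+\max_{n<d}|q_n|)$.*

*(b) Let $\bar\rho\ge1$, $0<\varepsilon<1$, $N=\lceil c_1\bar\rho/\varepsilon\rceil$ and $\|e_0\|\le3\bar\rho$. There is an input with $|v_n|\le\varepsilon$ for which the solution of $e_{n+1}=Ae_n+Bv_n$ has $e_n=0$ and $v_n=0$ for all $n\ge N$.*

*(c) For any integer $N\ge1$, if $\|x_0\|\le2N$, then $|q_n|\le c_2N^\kappa$ for all $n<N$.*

*Proof.* (a) Choose $y\in E$ nearest to $x_0$. Then $x_n-A^ny$ is uniformly bounded for $n\le d$. By detectability, $(C,A|_E)$ is observable. So the map $y\mapsto(CA^ny)_{n<d}$ is injective on $E$, which gives the estimate.

(b) By controllability, $e_0=\sum_{i<m}\alpha_iA^iB$ with $\|\alpha\|_1\le\nu\|e_0\|$, where $\nu$ depends only on $(A,B)$. Put
$$K=\lceil3\cdot2^m\nu\bar\rho/\varepsilon\rceil,\qquad N'=m(m+K-1).$$
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$, with multiplicity, and expand
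$$\prod_{i=1}^m\Big(1-\frac1K\sum_{j=m}^{m+K-1}\lambda_i^jz^{-j}\Big)=1-\sum_{j=m}^{N'}h_jz^{-j}.$$
The $h_j$ are real. The coefficients of each inner average have $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/K$. The same holds for every nonempty product of these averages, so $|h_j|\le2^m/K$.

After multiplication by $z^{m+K-1}$, the $i$th factor is a polynomial vanishing at $\lambda_i$. The Cayley–Hamilton theorem gives $A^{N'}=\sum_jh_jA^{N'-j}$, and hence
$$A^{N'}e_0=\sum_{i<m}\sum_{j=m}^{N'}\alpha_ih_jA^{N'-j+i}B .$$
All exponents lie in $[0,N'-1]$. Let $-v_n$ be the total coefficient of $A^{N'-1-n}B$, and set $v_n=0$ for $n\ge N'$. Then $|v_n|\le2^m\|\alpha\|_1/K\le\varepsilon$ and $e_{N'}=0$. Finally, $N'\le N$ if we take $c_1=m(m+3\cdot2^m\nu)$.

(c) This follows by solving (1) and using $\|A^n\|=O((1+n)^{\kappa-1})$. ∎

**Lemma 3.** *Assume (A1) and (A2), and consider a game with $\sigma\le\sigma_\gamma$.*

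*(a) If $\tau\ge d$ and $V_{\tau-1}\le M$ on $X$, then $V_\tau(x)=V_{d-1}(x)$ for all $x\in X$ with $\|x\|>\rho_\gamma(M)$.*

*(b) If $M\ge d\gamma$ and $\sup_XV_\tau>M$, there is $\bar x\in X$ whose greedy $\tau$-plan satisfies, on every input,*
$$S_T>M,\qquad T>M/\gamma,\qquad \min_{n\le T}S_n>-1,\qquad \|\bar x\|,\ \|x_T\|\le\rho_\gamma(1).\tag{7}$$

*Proof.* If $S_d\ge-t$, then $\phi(q_n)\le d\gamma+t$ for each $n<d$. By Lemma 2(a),
$$S_d\ge-t\quad\Longrightarrow\quad\max_{n\le d}\|x_n\|\le\rho_\gamma(t).\tag{8}$$

(a) If the greedy $\tau$-plan from $x$ had $T\ge d$ on some input, then (6) would give $0\le S_d+M$, contradicting (8). So this plan has length at most $d-1$. It guarantees $S_T\ge V_\tau(x)$, and Lemma 1(a) gives $V_{d-1}(x)\ge V_\tau(x)$. The reverse inequality holds by monotonicity.

(b) The number $K_\tau=\sup_XV_\tau$ is at most $\tau\gamma$. Choose $\bar x$ with $V_\tau(\bar x)>\max\{M,K_\tau-1\}$. By (6), $S_T>M$ and $S_n>-1$ for $n\le T$. Since $S_T\le T\gamma$, we have $T>M/\gamma\ge d$. Also $S_T-S_{T-d}\ge0$ by (6). Apply (8) with $t=1$ to the first $d$ steps and to the last $d$ steps. ∎

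### Proof of Theorem 1

(a) We first show that $V$ is bounded on $\Xi=\{x\in\mathcal I:\|x\|\le R_0\}$, following [1, Lemmas 1 and 2]. Take a sufficiently fine finite net in $\Xi$. By controllability, for each $x_0\in\Xi$ there are a net point $\xi$ and inputs $r_0,\dots,r_{m-1}\in[-1,1]$ such that, for all outputs,
$$x_m=A^m\xi-\sum_{i<m}A^{m-1-i}Bu_i .$$
These states form a finite subset of $\mathcal I$, on which $V$ has a finite maximum $M_0$. By (6), $V\le m\bar\sigma+M_0$ on $\Xi$.

Next let $K_\tau=\sup_{\mathcal I}V_\tau\le\tau\bar\sigma$, and run the greedy $\tau$-plan from $x\notin\Xi$ on any input. If $T<k$, then $V_\tau(x)\le(k-1)\bar\sigma$. Otherwise (6) with $n=k$ gives $V_\tau(x)\le K_\tau-\epsilon_0$. Taking the supremum over $x\in\mathcal I$, we obtain
$$K_\tau\le M:=\max\{m\bar\sigma+M_0,\ (k-1)\bar\sigma\}.$$
Thus $V\le M$ on $\mathcal I$.

Choose an integer $j$ with $j\epsilon_0>M$. Since $A$ is invertible on $E$ and $\mathcal I$ lies within bounded distance of $E$, every trajectory from a sufficiently large $x\in\mathcal I$ avoids $\Xi$ up to time $jk$. For such $x$, (6) forces $T<jk$ on every input.

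Suppose $V_\tau(x)>0$, and write $T=ik+i'$ with $0\le i'<k$. Then
$$0<S_T\le-i\epsilon_0+(k-1)\bar\sigma,$$
which implies $T\le L$. Lemma 1(a) gives $V_\tau(x)\le V_L(x)$. This inequality also holds when $V_\tau(x)=0$. Hence $V(x)=V_L(x)$.

(b) By (8), part (a) applies with $k=d$, $\epsilon_0=1$ and $R_0=\rho_\gamma(1)$. So $V$ is bounded on $\mathcal I$, and Lemma 3(a) applies for every $\tau\ge d$. ∎

The next lemma is the main step toward Theorem 2. It turns one large value of $V$ into a plan that can be repeated indefinitely.

**Lemma 4.** *Assume (A1)–(A3), and consider the full game with $\sigma=\sigma_\gamma$. Let $0<\varepsilon<1$, $\bar\rho\ge\rho_\gamma(1)$ and $N=\lceil c_1\bar\rho/\varepsilon\rceil$. Suppose that*
$$\sup_{\mathcal I}V>M:=1+N\big(\gamma+\Phi(c_2N^\kappa)\big).$$
*Then there is $\tau$ such that every $x_0\in\mathcal I$ with $\|x_0\|\le\bar\rho$ has a plan with $1\le T\le\tau$ which, on inputs bounded by $1-\varepsilon$, guarantees*
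$$\|x_T\|\le\rho_\gamma(1),\qquad\sum_{n<T}\phi(q_n)\le\gamma T-1.\tag{9}$$

*Proof.* Choose $\tau$ with $\sup V_\tau>M$. Since $N\ge m\ge d$, Lemma 3(b) supplies $\bar x$ and its greedy plan, for which $T>N$. We run this plan on a simulated filter with state $x'_n$, where $x'_0=\bar x$.

Take $v$ from Lemma 2(b) with $e_0=x_0-\bar x$. At time $n$, give the simulated plan the input $r'_n=r_n-v_n$, clipped to $[-1,1]$ if necessary. Use its output as the actual output $u_n$, and stop when it stops.

If $|r_n|\le1-\varepsilon$ throughout, no clipping occurs. The difference $x_n-x'_n$ then obeys $e_{n+1}=Ae_n+Bv_n$, whatever the inputs and outputs are. Thus $x_n=x'_n$ for $N\le n\le T$, and (7) gives $\|x_T\|\le\rho_\gamma(1)$.

Since $\|x_0\|\le\bar\rho\le N$, Lemma 2(c) bounds the first $N$ actual costs. Using $\phi\ge0$,
$$\sum_{n<T}\sigma_\gamma(x_n)\ \ge\ \sum_{n<T}\sigma_\gamma(x'_n)-\sum_{n<N}\phi(q_n)\ >\ M-N\Phi(c_2N^\kappa)\ \ge\ 1 .\qquad∎$$

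We call one run of such a plan an *episode*.

### Proof of Theorem 2

(a) Suppose $\sup V>M(\gamma,1-\mu)$. Apply Lemma 4 with $\varepsilon=1-\mu$ and $\bar\rho=\rho_\gamma(1)$. On inputs bounded by $\mu$, each episode ends where another can begin. Concatenating episodes from $x_0=0$ defines an ADC $\Psi$, whose outputs may be arbitrary once an input exceeds $\mu$ in modulus.

The episodes have length at most $\tau$ and uniformly bounded states. By (9),
$$\gamma_\mu\le\mathcal J_\mu(\Psi)\le\gamma-1/\tau,$$
contradicting $\gamma\le\gamma_\mu$. Hence $V\le M(\gamma,1-\mu)$, and Lemma 3(a) gives the radius.

(b) The first claim follows from (a). For the second, suppose $V$ is finite on $\mathcal I$. By Theorem 1(b), $V\le M$ on $\mathcal I$ for some $M$. We show that $\gamma\le\gamma_*$.

Fix $\tau\ge1$, $\mu<1$ and any ADC. We construct its input in blocks of length $\tau$. At the start of each block, set a simulated state $x'_0$ equal to the actual state, which lies in $\mathcal I$. Choose $r'_n$ to attain the infimum in (2) for $V_{\tau-n}(x'_n)$. It is attained because the iterates are continuous.

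Apply $r_n=\mu r'_n$ to the ADC, and update the simulation with $r'_n$ and the resulting output $u_n$. Then
$$\sigma_\gamma(x'_n)+V_{\tau-n-1}(x'_{n+1})\le V_{\tau-n}(x'_n),$$
so $\sum_{n<\tau}\phi(Cx'_n)\ge\tau\gamma-M$. The same bound holds for $\bar\phi=\min\{\phi,\tau\gamma\}$, since a single truncated term already contributes $\tau\gamma$.

By (A2), $\bar\phi$ is uniformly continuous. Within a block,
$$|q_n-Cx'_n|\le(1-\mu)\sum_{i<\tau}|CA^iB|.$$
Hence, for some $\mu<1$ independent of the ADC and of the block, every block has actual cost at least $\tau\gamma-M-1$. Therefore $\gamma_*\ge\gamma-(M+1)/\tau$. Let $\tau\to\infty$.

(c) We may assume $\gamma_*<\infty$. For $j\ge1$, put $\gamma^{(j)}=\gamma_*+1/j$ and $\varepsilon_j=1/(j+1)$. Let $\rho^*=\rho_{\gamma_*+1}(1)$. By (b), Lemma 4 applies to $(\gamma^{(j)},\varepsilon_j)$ for every $\bar\rho\ge\rho^*$.

A *level $j$ episode* from $x$ uses these parameters with $\bar\rho=\max\{\rho^*,\|x\|\}$. It ends in finite time on every input. Level $j$ episodes starting with $\|x\|\le\rho^*$ have bounded length, so their total costs are bounded by some $D_j<\infty$. The converter $\Psi_*$ runs $1+\lceil jD_{j+1}\rceil$ episodes of level $j$, for $j=1,2,\dots$ in turn.

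Let $\sup_n|r_n|<1$. From some level on, the input is bounded by $1-\varepsilon_j$. By (9), all but finitely many episodes then start with $\|x\|\le\rho^*$ and have average cost at most $\gamma^{(j)}$, where $j$ is their level. At a sufficiently late time $n$ in level $j+1$, the unfinished episode has cost at most $D_{j+1}\le n/j$. Hence $\eta(\Psi_*,r)\le\gamma_*$.

Conversely, for any ADC, the supremum in (c) is at least $\gamma_\mu$ for every $\mu<1$. ∎

### Proof of Theorem 3

(a) Let $\lambda=\pm1$ be the eigenvalue on the circle. By controllability, there is a row vector $\omega$ with $\omega A=\lambda\omega$ and $\omega B=1$. Thus
$$\omega x_{n+1}=\lambda\omega x_n+r_n-u_n,$$
and $A$ is strictly stable on $\ker\omega$. Choosing $u_n=\max U$ when $\lambda\omega x_n+r_n\ge0$, and $u_n=\min U$ otherwise, keeps $\omega x_n$ and hence $x_n$ uniformly bounded. So $\gamma_1<\infty$.

Let $\delta$ be the step of $U$, and let $b=\min\{\max U-1,\,-\min U-1\}>0$. Fix $\gamma>0$ and suppose that $V$ is unbounded on $\mathcal I$. We show that $\gamma_1<\gamma$.

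Take the plan of Lemma 3(b) for a large $M$, and simulate it with states $x'_n$ and outputs $u'_n$. Below, $c$ denotes various constants. These constants and the times $n_0,n_1,n_2$ are independent of $M$, $\tau$, the input and the starting state. Since $T>M/\gamma$, we may assume that $T$ exceeds these times.

Start an episode at any actual state $x$ with $\|x\|\le\rho_\gamma(1)+1$. First advance only the simulation, for $n_0=\lceil\delta\rceil$ steps, using fictitious inputs. Modulo $\delta$, the value $\omega x'_{n_0}$ does not depend on the outputs. The contribution of the inputs ranges over $[-n_0,n_0]$. We can therefore choose them so that $\omega(x-x'_{n_0})\in\delta\mathbb Z$.

Index actual time so that $x_{n_0}=x$. From then on, give the simulation the actual input. Put $y_n=\omega(x_n-x'_n)$ and $\theta_n=\operatorname{sign}y_n$, with $\operatorname{sign}0=0$. Output
$$u_n=\begin{cases}u'_n+\lambda\theta_n\delta&\text{if this belongs to }U,\\ u'_n&\text{otherwise.}\end{cases}$$
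In the first case, $y_{n+1}=\lambda(y_n-\theta_n\delta)$. In the second, $y_{n+1}=\lambda y_n$, and we call the step *blocked*. Thus $y_n$ stays zero once it is zero, and at most $|y_{n_0}|/\delta\le c$ steps with $y_n\ne0$ are unblocked.

As long as $y_{n+1}\ne0$, we have $\theta_{n+1}=\lambda\theta_n$, and so
$$\theta_{n+1}\omega x'_{n+1}=\theta_n\omega x'_n+\lambda\theta_n(r_n-u'_n).$$
At a blocked step, $u'_n$ is the extreme element of $U$ with sign $\lambda\theta_n$, so the last term is at most $-b$. Hence $\theta_n\omega x'_n\le c-bn$ whenever $y_n\ne0$.

It follows that there is $n_1\ge n_0$ such that $n\ge n_1$ and $y_n\neq0$ imply $\|x'_n\|>\rho_\gamma(1)$. By (8) with $d=1$, they also imply $\sigma_\gamma(x'_n)<-1$. The simulated partial sums exceed $-1$ by (7). Therefore $y_{n_2}=0$ for $n_2=n_1+\lceil n_1\gamma\rceil+1$.

After time $n_2$, the difference $x_n-x'_n$ evolves freely in $\ker\omega$. So for a fixed $\zeta\in(0,1)$ and $n_0\le n\le T$,
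$$\|x_n-x'_n\|\le c\zeta^n,\qquad \|x_n\|+\|x'_n\|\le c(1+n).$$
Since $\phi(q)=|q|^p$, the sum of $|\phi(Cx_n)-\phi(Cx'_n)|$ over the episode is at most a constant. For large $M$ we obtain
$$\sum_{n=n_0}^{T-1}\sigma_\gamma(x_n)\ge M-n_0\gamma-c\ge1,\qquad\|x_T\|\le\rho_\gamma(1)+1 .$$
These episodes can be concatenated on all inputs in $[-1,1]$, which gives $\gamma_1\le\gamma-1/\tau$.

Thus $V$ is bounded on $\mathcal I$ for $0<\gamma\le\gamma_1$. Theorem 2(b) now gives $\gamma_*=\gamma_1$ and the stated equivalence. The common bounded set is obtained from Theorem 1(b) at $\gamma=\gamma_1$, because $V$ is nondecreasing in $\gamma$.

(b) Define $\gamma_\mu(U)$ for all $\mu>0$ by allowing ADCs with input range $[-\mu,\mu]$. Scaling gives $\gamma_\mu(tU)=t^p\gamma_{\mu/t}(U)$. So the equality holds for $tU$ whenever $\mu\mapsto\gamma_\mu(U)$ is left continuous at $1/t$. A monotone function with values in $[0,\infty]$ has at most countably many discontinuities. ∎

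### Proof of Theorem 4

The grid game has $\sigma_\gamma\le\sigma\le\sigma_{\gamma+\Delta}$. So Lemma 3 applies to it with $\gamma+\Delta$ in place of $\gamma$, and $W_{d-1}\le(d-1)(\gamma+\Delta)\le M$. By induction and Lemma 3(a), every iterate computed by the algorithm, including the last, is exact and equals $W_{d-1}$ outside the ball of radius $R$.

This ball contains at most $P=(|U|(2R/\Delta+1))^m$ grid points. The iterates are nondecreasing and take values in $\Delta\mathbb Z_+$. Hence there are at most $1+PM/\Delta$ rounds. Each round takes $O(P\Delta^{-d})$ operations, including the evaluations of $W_{d-1}$. By (4), the total is polynomial in $1/\Delta$.

*Acceptance.* The last iterate is a fixed point on all of $\Gamma$, so $W_k\le M$ for every $k$. By induction, $V_k\le W_k$ on $\Gamma$. The input can force the state into $\Gamma$ in $m$ steps, so (6) gives $V\le m\gamma+M$ on $\mathcal I$. By Theorem 2(b), $\gamma\le\gamma_*$.

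*Rejection.* Let $\bar x$ maximize the last iterate $W_\tau$. Its greedy plan satisfies (7) with $\gamma+\Delta$ in place of $\gamma$. Put $\bar\rho=\rho_{\gamma+\Delta}(1)$ and $N=\lceil c_1\bar\rho/\Delta\rceil$, so that $T>N$.

Start an episode at an actual state with $\|x_0\|\le\bar\rho+1$. Take $e_n,v_n$ from Lemma 2(b), with $e_0=x_0-\bar x$ and $\varepsilon=\Delta$. Then $\hat x_n=x_n-e_n$ starts at $\bar x$ and obeys (1) with input $r_n-v_n$.

Simulate the plan from $x'_0=\bar x$ as follows. Let $y_n$ be a point of $\Delta\mathbb Z$ nearest to $a\hat x_n+r_n-v_n$. Give the plan the input $r'_n=y_n-ax'_n$, and copy its output.

We claim that $\|\hat x_n-x'_n\|\le\Delta/2$ throughout. If this holds at time $n$ and $|r_n|\le\mu$, then
$$|r'_n|\le\mu+\Delta+(1+\|a\|_1)\Delta/2=1,$$
so $r'_n\in\Omega_\Delta(x'_n)$. The first coordinate of $\hat x_{n+1}-x'_{n+1}$ is the rounding error, and the others are shifted coordinates of $\hat x_n-x'_n$. This proves the claim.

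For $n\ge N$ we have $x_n=\hat x_n$. Hence $\|x_T\|\le\bar\rho+1$, and the episodes can be concatenated into an ADC $\Psi$.

Within each episode, set $\tilde q_n=q_n$ for $n<N$ and $\tilde q_n=Cx'_n$ for $n\ge N$. Then $|q_n-\tilde q_n|\le\|C\|_1\Delta/2$. By (7) and Lemma 2(c),
$$\sum_{n<T}\big(\gamma+\Delta-|\tilde q_n|^p\big)>M-N\Phi(c_2N^\kappa)>0 .$$
The episodes have bounded length, so the limiting upper average of $|\tilde q_n|^p$ is at most $\gamma+\Delta$. Minkowski's inequality gives (5). ∎
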